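# A Complexity Dichotomy for Sign Rules That Refine C-Stationarity in Multiobjective Bilevel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary optimality conditions for bilevel programs and programs with complementarity constraints assert that multipliers with certain signs exist. We study the cost of finding them from rational first-order data. We consider every necessary sign rule that is given by finitely many rational polyhedral cones, acts on groups of a fixed number of multiplier pairs, ignores the scale of each pair, and is at least as sharp as C-stationarity. If the rule accepts all M-multipliers, then finding a multiplier or a linearized descent direction lies in PPAD ∩ PLS and has a fully polynomial approximation scheme. Otherwise it is PPAD-hard to find a multiplier, even to a fixed relative accuracy. The hardness holds, with the number of objectives part of the input, at a known Pareto optimal point of a bilevel program that has a strongly convex separable lower level and satisfies MPEC LICQ. Hence, unless PPAD is solvable in polynomial time, M-stationarity is the unique sharpest rule of this kind whose multipliers can be approximated efficiently. We also show that finding an exact C- or M-multiplier or a descent direction is at least as hard as the P-matrix linear complementarity problem.

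*Key words:* multiobjective optimization; bilevel programming; complementarity constraints; M-stationarity; PPAD; PLS

*MSC subject classification:* 90C29, 90C33, 90C46, 68Q17

## 1. Introduction

We consider the multiobjective bilevel program

$$\text{(BLPP)}\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x),\quad G(x,y)\le 0,$$

where $F$ takes values in $R^N$ and $S(x)$ is the set of minimizers of $f(x,\cdot)$ subject to $g(x,\cdot)\le0$. Objective vectors are compared by the Pareto preference.

The Karush–Kuhn–Tucker (KKT) approach replaces $y\in S(x)$ by

$$\nabla_yf+\nabla_yg^Tu=0,\qquad 0\le -g\perp u\ge0.$$

The result is a mathematical program with equilibrium constraints (MPEC). An index is *biactive* if both sides of its complementarity constraint vanish. Each biactive index carries a pair of multipliers $(\mu_i,\nu_i)$. Strong, Mordukhovich and Clarke (S-, M- and C-) stationarity require all these pairs to lie, respectively, in

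$$R^2_+,\qquad \mathcal M:=R^2_+\cup\{(a,b):ab=0\},\qquad \mathcal C:=\{(a,b):ab\ge0\}.$$

See Outrata [17], Scheel and Scholtes [20] and Ye [23]. Ye [24] developed these conditions for (BLPP), using both the KKT approach and the combined approach of Ye and Zhu [25].

The aim of this theory is to restrict the multipliers as far as possible. With several objectives, S-stationarity is out of reach even for very regular problems. Consider

$$\text{(P)}\qquad \min\ (2x-y,\ -x-y)\quad\text{s.t.}\quad y\in\arg\min_{y'\ge0}\tfrac12(y'-x)^2 .$$

The objective vector is $|x|(1,-2)$ for $x\ge0$ and $|x|(-2,1)$ for $x\le0$, so the origin is Pareto optimal. The KKT reformulation satisfies the MPEC linear independence constraint qualification (MPEC LICQ). Weights $\lambda\ge0$ with $\lambda_1+\lambda_2=1$ give

$$(\mu,\nu)=(\lambda_1-2\lambda_2,\ \lambda_2-2\lambda_1),\qquad \mu+\nu=-1. \tag{1}$$

Thus no S-multiplier exists. In particular, the S-stationarity assertions in [24, Theorems 2.1(III) and 3.1(III)] fail for two objectives. They rest on [24, Proposition 2.2], whose proof passes to the limit in sign conditions that need not hold at nearby points.

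M-stationarity can nevertheless be improved. For one objective, Harder [10] proved that $\mathcal M$ may be replaced by $R^2_+$ together with any single ray of the nonpositive quadrant. There are therefore many incomparable minimal rules, and existence alone does not select one.

We compare the rules by the cost of producing their multipliers. In nonlinear programming, one linear program gives either a KKT multiplier or a linearized descent direction. Our main result, Theorem 3.1, describes the corresponding task for MPECs. It covers all necessary sign rules in the sense of Definition 2.2: these are piecewise polyhedral, act on groups of bounded size, ignore the scale of each pair, and refine C-stationarity.

- If a rule accepts every M-multiplier, the task lies in PPAD ∩ PLS. Relative accuracy $\varepsilon$ costs $O(k/\varepsilon^2)$ convex quadratic programs, where $k$ is the number of biactive indices.
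- If a rule rejects even one M-pattern, the task is PPAD-hard for some fixed $\varepsilon>0$. It is then at least as hard as computing a Brouwer fixed point.

The lower bound holds at points known to be optimal, so it does not come from the difficulty of checking optimality. It needs either an unbounded number of objectives or a failure of MPEC LICQ. One consequence concerns a prescribed branch of the complementarity constraints. Finding a multiplier for that branch is a linear program, whereas finding an M-multiplier for it (or a descent direction) is PPAD-complete.

The closest earlier work is Harder's. His two existence proofs, by a max–min argument [9] and by the Poincaré–Miranda theorem [10], are the source of our two upper bounds. Gfrerer [8] and Benko and Gfrerer [1] developed refinements of M-stationarity with numerical verification in mind. Wang and Biegler [22] use piecewise M-stationarity to verify B-stationarity, and Nurkanović and Leyffer [16] and Hu et al. [11] compute B-stationary points. An analogous PPAD ∩ PLS bound is known for the colorful Carathéodory theorem (Meunier et al. [15]). We know of no earlier complexity classification of MPEC multiplier rules.

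Section 2 contains the definitions and upper bounds. Section 3 proves the dichotomy and two further lower bounds for the KKT approach. Section 4 treats the combined approach.

## 2. Preliminaries and preliminary results

We write $[k]=\{1,\dots,k\}$, $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The vector of ones is $\mathbf 1$. Norms and distances are taken in the maximum norm, except that $\|\cdot\|_2$ is Euclidean. Inputs are rational and encoded in binary.

### 2.1. Background in complexity theory

The class PPAD [18] captures Brouwer's fixed point theorem, and PLS [12] captures local search. Their intersection is the class CLS [6]. We use the following facts.

**(F1)** Linear and convex quadratic programs can be solved exactly in polynomial time. The computed solutions and optimal values have polynomial encoding length [14, 21].

**(F2)** Suppose each input specifies a map $\Phi:[0,1]^k\to[0,1]^k$ that can be evaluated at rational points in polynomial time and has a Lipschitz bound of polynomial encoding length. Given a rational $\delta>0$, finding a rational $t$ with $\|\Phi(t)-t\|\le\delta$ is in PPAD [5, 18].

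**(F3)** Suppose each input specifies a polynomial-time computable integer function on the subsets of $[k]$. Finding a subset whose value cannot be increased by adding or deleting one element is in PLS [12].

**(F4)** The following problem, PURE-CIRCUIT, is PPAD-complete (Deligkas et al. [3]). We are given nodes and gates, each node being the output of exactly one gate. We must give each node a value in $\{0,1,\bot\}$ so that all gates are satisfied.

- A NOR gate has inputs $u,v$ and output $w$. If both inputs are $0$, then $w$ must be $1$. If some input is $1$, then $w$ must be $0$.
- A PURIFY gate has input $u$ and outputs $v,w$. At least one output must lie in $\{0,1\}$. If $u\in\{0,1\}$, both outputs must equal $u$.

**Lemma 2.1.** *There is a polynomial $\pi$ with the following property. Let the system $Cw\le c,\ Dw\le d$ have encoding length at most $\ell$. If some $w$ satisfies $Cw\le c$ and $Dw\le d+2^{-\pi(\ell)}\mathbf 1$, then the system has a solution, which can be found in polynomial time.*

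*Proof.* Minimize $s\ge0$ subject to $Cw\le c$ and $Dw\le d+s\mathbf 1$. By (F1), for a suitable $\pi$ the optimal value is either zero or larger than $2^{-\pi(\ell)}$. □

The next lemma is a variant of the hardness results for public goods and threshold games in [3, 19]. We prove the form that we need.

**Lemma 2.2.** *Given a nonnegative integer matrix $E\in R^{n\times n}$ with row sums at most $4$, it is PPAD-hard to find $\tau\in R^n_+$ such that*

$$\big|\tau_i-(1-(E\tau)_i)^+\big|\le\tfrac1{10}\qquad(i\in[n]). \tag{2}$$

*Proof.* Take one variable for each node of a PURE-CIRCUIT instance. Read it as $0$ if it is at most $1/10$, as $1$ if it is at least $1/2$, and as $\bot$ otherwise.

For a NOR gate put $(E\tau)_w=2\tau_u+2\tau_v$. If both inputs read $0$, then (2) gives $\tau_w\ge1/2$. If one input reads $1$, it gives $\tau_w\le1/10$.

For a PURIFY gate introduce two new variables $\tau_a,\tau_b$ and put

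$$(E\tau)_a=4\tau_u,\quad (E\tau)_v=2\tau_a,\quad (E\tau)_b=2\tau_u,\quad (E\tau)_w=4\tau_b.$$

Then (2) gives

$$\begin{aligned}
\tau_u\le\tfrac1{10}&\ \Rightarrow\ \tau_a\ge\tfrac12\ \Rightarrow\ \tau_v\le\tfrac1{10}, &\qquad
\tau_u\ge\tfrac14&\ \Rightarrow\ \tau_a\le\tfrac1{10}\ \Rightarrow\ \tau_v\ge\tfrac12,\\
\tau_u\le\tfrac14&\ \Rightarrow\ \tau_b\ge\tfrac25\ \Rightarrow\ \tau_w\le\tfrac1{10}, &
\tau_u\ge\tfrac12&\ \Rightarrow\ \tau_b\le\tfrac1{10}\ \Rightarrow\ \tau_w\ge\tfrac12 .
\end{aligned}$$

These four implications show that the gate is satisfied. □

### 2.2. Multiplier rules for MPECs

In this subsection we consider

$$\text{(MPEC)}\qquad\min\ F(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad 0\le G(z)\perp H(z)\ge0,$$

with continuously differentiable data and a feasible point $\bar z$. An *instance* consists of the gradients at $\bar z$ and the lists of active constraints. We number the biactive indices $1,\dots,k$.

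A *branch* is a set $P\subseteq[k]$. A *descent direction on $P$* is a vector $d$ such that

- $\nabla F_j^Td<0$ for all $j$, $\nabla g_i^Td\le0$ for active $i$, and $\nabla h_i^Td=0$ for all $i$;
- $\nabla G_i^Td=0$ if $G_i(\bar z)=0<H_i(\bar z)$, and $\nabla H_i^Td=0$ if $H_i(\bar z)=0<G_i(\bar z)$;
- $\nabla G_i^Td\ge0=\nabla H_i^Td$ for $i\in P$, and $\nabla H_i^Td\ge0=\nabla G_i^Td$ for $i\in[k]\setminus P$.

A *descent direction* is a descent direction on some branch. A local Pareto optimal point satisfying the MPEC Abadie constraint qualification [23] has none, because every such $d$ would be tangent to the feasible set.

**Definition 2.1 (Multipliers).** Let $\Lambda$ be the polyhedron of all $w=(\lambda,\lambda^g,\lambda^h,\mu,\nu)$ with

$$\nabla F^T\lambda+\nabla g^T\lambda^g+\nabla h^T\lambda^h-\nabla G^T\mu-\nabla H^T\nu=0,\qquad \lambda\ge0,\quad \mathbf 1^T\lambda=1,\quad\lambda^g\ge0,$$

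and with zero multipliers for those $g_i,G_i,H_i$ that do not vanish at $\bar z$. Its elements are *multipliers*. Put $p_i(w)=(\mu_i,\nu_i)$, $p(w)=(p_i(w))_{i\in[k]}$ and

$$\Lambda_P=\{w\in\Lambda:\ \mu_i\ge0\ (i\in P),\ \ \nu_i\ge0\ (i\in[k]\setminus P)\}.$$

By Motzkin's theorem of the alternative, $\Lambda_P=\emptyset$ if and only if there is a descent direction on $P$. Linear programming produces an element of $\Lambda_P$ or such a direction. The P-stationarity of [24] says that every $\Lambda_P$ is nonempty.

**Definition 2.2 (Sign rules).** A *sign rule of width $r$* is a finite union $\mathcal R$ of products $K_1\times\dots\times K_r$, where each $K_j$ is a rational polyhedral cone contained in $\mathcal C$.

For instances in which $r$ divides $k$, split $[k]$ into consecutive groups of size $r$. An *$\mathcal R$-multiplier* is a $w\in\Lambda$ such that each group of pairs in $p(w)$ belongs to $\mathcal R$. The rule is *necessary* if every such instance has an $\mathcal R$-multiplier or a descent direction. For a fixed necessary rule, MULT($\mathcal R$) is the problem of finding one of the two.

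A sign rule is closed, and it is unchanged when a single pair is multiplied by a positive number. The sets $R^2_+$, $\mathcal M$ and $\mathcal C$ are sign rules of width one. So are Harder's sets

$$\mathcal R_\theta=R^2_+\cup\{-s(\theta,1-\theta):s\ge0\},\qquad\theta\in[0,1]\text{ rational}.$$

Note that $\mathcal M=\mathcal R_0\cup\mathcal R_1$.

**Definition 2.3 (Approximate multipliers).** The *scale* of an instance is

$$\rho=\max_{P:\ \Lambda_P\neq\emptyset}\ \min_{w\in\Lambda_P}\|p(w)\|,$$

with $\rho=0$ if all $\Lambda_P$ are empty. An *$\varepsilon$-approximate $\mathcal R$-multiplier* is a $w\in\Lambda$ such that each group of pairs in $p(w)$ is within distance $\varepsilon\rho$ of $\mathcal R$.

Only the sign rule is relaxed in this definition. The stationarity equation holds exactly.

**Proposition 2.1.** *For every instance and all rational $\theta_1,\dots,\theta_k\in[0,1]$, there is a descent direction or a $w\in\Lambda$ with $p_i(w)\in\mathcal R_{\theta_i}$ for all $i$. Finding one of the two is in PPAD.*

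*Proof.* For $(a,b)\in R^2$ put $l=(1-\theta)a-\theta b$ and

$$\psi_\theta(a,b)=\min\{b^-,l^+\}-\min\{a^-,l^-\}.$$

This function is $2$-Lipschitz. It is nonnegative if $a\ge0$ and nonpositive if $b\ge0$. At most one of the two minima is nonzero, so $|\psi_\theta(a,b)|\le\eta$ implies

$$(b\ge-\eta\ \text{ or }\ l\le\eta)\quad\text{and}\quad(a\ge-\eta\ \text{ or }\ l\ge-\eta). \tag{3}$$

For $\eta=0$, condition (3) implies $(a,b)\in\mathcal R_\theta$. Indeed, if $a,b<0$, it gives $l=0$. If $a<0\le b$, it gives $l\ge0$, hence $\theta=1$ and $b=0$. If $b<0\le a$, it gives $l\le0$, hence $\theta=0$ and $a=0$.

If $\Lambda_P\neq\emptyset$, let $w^P\in\Lambda_P$ be the output of a fixed polynomial algorithm, and put $p^P=p(w^P)$. Otherwise put $p^P=0$. There is a bound $D\ge1$ of polynomial encoding length with $\|p^P\|\le D$ for all $P$. For $t\in[0,1]^k$ define

$$P(t,s)=\{i:t_i>s\},\qquad \hat p(t)=\int_0^1p^{P(t,s)}\,ds,\qquad\Psi_i(t)=\psi_{\theta_i}(\hat p_i(t)).$$

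The integral involves at most $k+1$ branches, so it can be evaluated in polynomial time. The sets $P(t,s)$ and $P(t',s)$ differ only for $s$ in a set of measure at most $\sum_j|t_j-t_j'|$. Therefore

$$|\Psi_i(t)-\Psi_i(t')|\le4D\sum_j|t_j-t'_j|.$$

If $t_i=1$, every branch in the integral contains $i$, so $\Psi_i(t)\ge0$. Similarly, $t_i=0$ implies $\Psi_i(t)\le0$.

Let $\Phi_i(t)$ be the projection of $t_i-\Psi_i(t)$ onto $[0,1]$. By Brouwer's theorem and (F2), a point $t$ with $\|\Phi(t)-t\|\le\delta$ exists, and finding it is in PPAD. If $\Psi_i(t)>\delta$, then $t_i\le\delta$. Comparing with the point obtained by setting $t_i=0$ gives $\Psi_i(t)\le4D\delta$. The case $\Psi_i(t)<-\delta$ is symmetric. Hence $|\Psi_i(t)|\le4D\delta$ for all $i$.

If a branch used in $\hat p(t)$ has $\Lambda_P=\emptyset$, return a descent direction on it. Otherwise $w=\int_0^1w^{P(t,s)}ds$ lies in $\Lambda$, and its pairs satisfy (3) with $\eta=4D\delta$. For each $i$, select from each parenthesis in (3) an inequality that holds. For a sufficiently small $\delta$ of polynomial encoding length, Lemma 2.1 gives a point of $\Lambda$ satisfying all the selected inequalities with $\eta=0$. This is the required multiplier. □

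**Proposition 2.2.** *MULT($\mathcal M$) is in PLS. For every $\varepsilon>0$, an $\varepsilon$-approximate $\mathcal M$-multiplier or a descent direction can be found by solving at most $\lceil2k/\varepsilon^2\rceil+1$ convex quadratic programs and one linear program, each of size polynomial in the instance.*

*Proof.* The case $k=0$ is a linear program, so let $k\ge1$. Put

$$\varphi(P)=\min\{\|p(w)\|_2^2:w\in\Lambda_P\},$$

with $\varphi(P)=\infty$ if $\Lambda_P=\emptyset$. Let $w$ be a minimizer, and suppose that $p_i(w)\notin\mathcal M$. By symmetry assume $i\in P$. Then $\mu_i>0>\nu_i$.

The constraint $\mu_i\ge0$ is inactive. By convexity, $w$ is still a minimizer after this constraint is deleted. The enlarged feasible set contains $\Lambda_{P'}$, where $P'=P\setminus\{i\}$. Every $w'\in\Lambda_{P'}$ has $\nu_i'\ge0$, so the projection inequality gives

$$\|p(w')\|_2^2\ge\|p(w)\|_2^2+\|p(w')-p(w)\|_2^2\ge\varphi(P)+\nu_i^2 .$$

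Thus switching the index $i$ produces a branch $P'$ with

$$\varphi(P')\ge\varphi(P)+\operatorname{dist}(p_i(w),\mathcal M)^2. \tag{4}$$

A local maximizer of $\varphi$ therefore yields an $\mathcal M$-multiplier or a descent direction. By (F1), the finite values of $\varphi$ have numerators and denominators below $2^m$, with $m$ polynomial in the input length. Replace them by $\lfloor2^{2m}\varphi(P)\rfloor$ and replace $\infty$ by $2^{3m}$. This preserves strict inequalities, so (F3) applies.

For the second assertion put $T=\lceil2k/\varepsilon^2\rceil$. Start with any branch, and switch $T$ times an index at which $\operatorname{dist}(p_i(w),\mathcal M)$ is largest. Stop early if this distance is zero or an empty $\Lambda_P$ is met. Otherwise all values of $\varphi$ encountered lie in $[0,2k\rho^2]$. By (4), one of the first $T$ minimizers has largest distance at most $\rho\sqrt{2k/T}\le\varepsilon\rho$. Return the best of them. The value of $\rho$ need not be known. □

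**Remark 2.1.** The max–min potential is taken from Harder [9], and the fixed point argument on the cube of branches from Harder [10]. The additions here are the interpolation through only $k+1$ branches, the rounding, and the rate derived from (4).

## 3. The KKT approach

Our lower bounds use a single lower-level problem. For $A,B\in R^{N\times k}$ consider

$$\text{(P}_{A,B})\qquad\min_{x,y\in R^k}\ Ay+B(y-x)\quad\text{s.t.}\quad y\in\arg\min_{y'\ge0}\tfrac12\|y'-x\|_2^2 .$$

The lower-level KKT system is

$$y-x-u=0,\qquad0\le y\perp u\ge0.$$

Its unique solution is $y=x^+$, $u=x^-$, so the KKT reformulation is equivalent to the bilevel program. It satisfies MPEC LICQ everywhere. At the origin all indices are biactive, and the descent directions are exactly the feasible points at which every objective is negative. The stationarity equation gives $\lambda^h=-B^T\lambda$ and

$$\mu=A^T\lambda,\qquad\nu=B^T\lambda. \tag{5}$$

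Problem (P) is the case $A=(1,-2)^T$, $B=(-2,1)^T$.

**Lemma 3.1.** *Let $\Sigma$ be a rational simplex and $\sigma:\Sigma\to(R^2)^k$ a rational affine map. One can construct in polynomial time a program $(\mathrm P_{A,B})$ whose multipliers $w$ at the origin correspond bijectively, through barycentric coordinates, to the points $t\in\Sigma$, with $p(w)=\sigma(t)$.*

*Suppose in addition that for each branch $P$, some $t\in\Sigma$ gives $\mu_i>0$ for $i\in P$ and $\nu_i>0$ for $i\notin P$. Then the origin is the only feasible point with $F\le0$. In particular, it is Pareto optimal and has no descent direction.*

*Proof.* Take one objective for each vertex $v_j$ of $\Sigma$, and put $(A_{ji},B_{ji})=\sigma_i(v_j)$. The first assertion follows from (5). Given $x\ne0$, take the multiplier supplied for $P=\{i:x_i>0\}$. Then

$$\lambda^TF(x,x^+)=\mu^Tx^++\nu^Tx^->0,$$

so some objective is positive. □

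**Proposition 3.1.** *A sign rule of width one is necessary if and only if it contains $\mathcal R_\theta$ for some rational $\theta\in[0,1]$.*

*Proof.* Sufficiency is Proposition 2.1. Conversely, let $\mathcal R$ be necessary. Lemma 3.1, applied to constant maps, shows that $\mathcal R$ contains every positive rational pair. Since $\mathcal R$ is closed, it contains $R^2_+$. By (1), it also meets the line $a+b=-1$, and it does so in a rational point. The points of $\mathcal C$ on this line are $-(\theta,1-\theta)$ with $\theta\in[0,1]$. □

We can now prove the main theorem.

**Theorem 3.1 (Dichotomy).** *Let $\mathcal R$ be a necessary sign rule of width $r$.*

(I) *If $\mathcal M^r\subseteq\mathcal R$, then MULT($\mathcal R$) lies in PPAD ∩ PLS. An $\varepsilon$-approximate $\mathcal R$-multiplier or a descent direction can be found in time polynomial in the input length and $1/\varepsilon$.*

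(II) *If $\mathcal M^r\not\subseteq\mathcal R$, there is a constant $\varepsilon_{\mathcal R}>0$ such that finding an $\varepsilon_{\mathcal R}$-approximate $\mathcal R$-multiplier is PPAD-hard. This holds at the origin of programs $(\mathrm P_{A,B})$, with $N$ part of the input, in which the origin is the only feasible point with $F\le0$.*

(III) *In case (II), MULT($\mathcal R$) is PPAD-complete whenever $\mathcal R$ contains a product $\mathcal R_{\theta_1}\times\dots\times\mathcal R_{\theta_r}$. This always holds for $r=1$.*

*Proof.* (I) Every $\mathcal M$-multiplier is an $\mathcal R$-multiplier, and the same is true of approximate multipliers. Since $\mathcal R_0\subseteq\mathcal M$, the assertion follows from Propositions 2.1 and 2.2.

(II) We reduce from the problem in Lemma 2.2.

*Step 1: the rejected pattern.* Choose $\bar p\in\mathcal M^r\setminus\mathcal R$ and let $J=\{j\in[r]:\bar p_j\notin R^2_+\}$. Since $\mathcal R$ is closed, we may assume that $\bar p_j$ is positive and rational for $j\notin J$. Since each pair can be rescaled, we may also assume that $\|\bar p\|\le1$ and that $\bar p_j\in\{(-1,0),(0,-1)\}$ for $j\in J$.

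The set $J$ is nonempty. Otherwise Lemma 3.1, applied to the constant map $\bar p$, would show that $\mathcal R$ is not necessary. For $j\in J$, call the position of $-1$ in $\bar p_j$ *leading* and the other position *trailing*. Fix a rational $\gamma>0$ with

$$30\gamma<\operatorname{dist}(\bar p,\mathcal R),\qquad\gamma\le\frac1{20r}, \tag{6}$$

and put $\varepsilon_{\mathcal R}=\gamma^2/(10r)$.

*Step 2: the program.* Given $E\in R^{n\times n}$ as in Lemma 2.2, let

$$\Sigma=\Big\{t=(t_{ij})_{i\in[n],\,j\in J}:\ t\ge0,\ \sum_{i,j}t_{ij}\le2nr\Big\}.$$

For $t\in\Sigma$ put $\tau_i=\sum_{j\in J}t_{ij}$ and $L_i=1-(E\tau)_i$. Note that $L_i\le1$.

Define $\sigma(t)$ as $n$ groups of $r$ pairs. For $j\notin J$, pair $j$ of group $i$ is the constant $\bar p_j$. For $j\in J$, it has

$$\text{leading entry }\ \tau_i-L_i,\qquad\text{trailing entry }\ \gamma(\gamma-t_{ij}). \tag{7}$$

Let $(\mathrm P_{A,B})$ be the program given by Lemma 3.1.

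*Step 3: optimality and scale.* A branch selects one entry of each pair. For $j\in J$, put $t_{ij}=2$ if the leading entry of pair $(i,j)$ is selected, and $t_{ij}=0$ otherwise. Then $t\in\Sigma$.

Every selected leading entry is at least $1$, every selected trailing entry equals $\gamma^2$, and the constant entries are positive. By Lemma 3.1, the origin is the only feasible point with $F\le0$.

For these $t$ we have $0\le\tau_i\le2r$ and $0\le(E\tau)_i\le8r$. Hence $\|\sigma(t)\|\le10r$, and so $\rho\le10r$.

*Step 4: decoding.* Let $t\in\Sigma$ correspond to an $\varepsilon_{\mathcal R}$-approximate $\mathcal R$-multiplier, and fix $i\in[n]$. Group $i$ of $\sigma(t)$ is within distance $\gamma^2$ of some $p'\in\mathcal R$.

Suppose that $t_{ij}>2\gamma$ for some $j\in J$. By (7), the trailing entry of $p'_j$ is negative. Since $p'_j\in\mathcal C$, its leading entry is nonpositive, and therefore $\tau_i\le L_i+\gamma^2$. If there is no such $j$, then $\tau_i\le2r\gamma\le1/10$. In both cases

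$$\tau_i\le L_i^++\tfrac1{10}. \tag{8}$$

In particular $0\le t_{ij}\le2$, so the trailing entries in (7) have absolute value at most $2\gamma$.

Now suppose that $s:=L_i-\tau_i>1/10$. Divide each pair $p'_j$, $j\in J$, by $s$, and leave the other pairs unchanged. The resulting point lies in $\mathcal R$, and it has the following properties:

- its leading entries are within $10\gamma^2$ of $-1$;
- its trailing entries have absolute value at most $10(2\gamma+\gamma^2)\le30\gamma$;
- its remaining pairs are within $\gamma^2$ of those of $\bar p$.

It is thus within $30\gamma$ of $\bar p$, contrary to (6). Hence $\tau_i\ge L_i-1/10$. Together with $\tau_i\ge0$ and (8), this proves (2) and completes the reduction.

(III) Membership in PPAD follows from Proposition 2.1. The instances in (II) have no descent direction, so every solution of MULT($\mathcal R$) on them is an exact multiplier and can be decoded. The last sentence follows from Proposition 3.1. □

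**Corollary 3.1.** *Let $\mathcal R$ be a necessary sign rule of width $r$.*

(i) *Unless PPAD is solvable in polynomial time, $\varepsilon$-approximate $\mathcal R$-multipliers of instances without a descent direction can be found in polynomial time for every fixed $\varepsilon>0$ if and only if $\mathcal M^r\subseteq\mathcal R$.*

(ii) *Unless PPAD ⊆ PLS, the problem MULT($\mathcal R$) lies in PLS if and only if $\mathcal M^r\subseteq\mathcal R$.*

**Corollary 3.2.** *Given an instance and a branch $P$, finding an $\mathcal M$-multiplier in $\Lambda_P$ or a descent direction is PPAD-complete.*

*Proof.* The required multipliers are those with $p_i\in\mathcal R_0$ for $i\in P$ and $p_i\in\mathcal R_1$ for $i\notin P$. Membership follows from Proposition 2.1. For hardness take $P=[k]$ and apply Theorem 3.1 to $\mathcal R_0$. □

**Corollary 3.3.** *The hardness in Theorem 3.1(II) also holds for bilevel programs with one linear objective, linear upper-level constraints and the lower level of $(\mathrm P_{A,B})$. One may require that the origin be the unique minimizer and the only feasible point that has any multiplier.*

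*Proof.* Take a program constructed in the theorem, add an upper-level variable $s$, and minimize $s$ subject to $F_j(x,y)\le s$ for all $j$. The origin is the unique minimizer. The multipliers of the new constraints sum to one and take the place of $\lambda$ in (5), so the same reduction applies.

All functions in the KKT reformulation are linear in $z=(x,y,u,s)$. At a feasible point with a multiplier, take the inner product of the stationarity equation with $z$. Every constraint term vanishes, which leaves $s=0$. Then $F\le0$, and so $z=0$. □

**Remark 3.1.** (i) Very slight refinements are already hard. For example, require C-stationarity and, in each group of 100 biactive indices, at least one $\mu_i\ge0$. This rule contains $\mathcal R_0^{100}$ but not $\mathcal M^{100}$. It is therefore necessary, and its multiplier problem is PPAD-complete.

(ii) Under MPEC LICQ, hardness needs unbounded $N$. Indeed, $\Lambda$ is then a polytope of dimension less than $N$. If an $\mathcal R$-multiplier exists, one exists at a vertex of the subdivision of $\Lambda$ by the $O(k)$ hyperplanes defining the rule. For fixed $N$, these vertices can be enumerated in polynomial time.

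(iii) Conditions that involve the constraint gradients or several multipliers at once, such as those in [1, 8], are not sign rules. The theorem makes no claim about them.

We next give a lower bound for the exact problem that also applies in case (I). A *P-matrix* is a square matrix whose principal minors are all positive. The P-matrix linear complementarity problem (P-LCP) asks, for such a matrix $M$ and a vector $q$, for the solution of $0\le y\perp My+q\ge0$. We know of no polynomial algorithm for it; see [7], and see [13] for the reduction of discounted games to it. The proof below uses the link between P-matrices and the absence of abnormal multipliers, familiar from Dontchev and Rockafellar [4].

**Theorem 3.2.** *For every necessary sign rule $\mathcal R$, including $\mathcal M$ and $\mathcal C$, the P-LCP reduces in polynomial time to MULT($\mathcal R$) at the origin of programs $(\mathrm P_{A,B})$.*

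*Proof.* Let $M\in R^{n\times n}$ be a P-matrix. Use the indices $0,1,\dots,n$, and add indices with zero columns if needed to complete the last group. Write $\tilde y=(y_1,\dots,y_n)$ and $\tilde u=(u_1,\dots,u_n)$, where $u=y-x$. For a rational $\delta>0$, take the $2n$ objectives

$$F_i^\pm=\pm(M\tilde y+qx_0-\tilde u)_i-\delta x_0,\qquad i\in[n].$$

Since $x_0=y_0-u_0$, this is a program $(\mathrm P_{A,B})$.

Let $v_i$ be the weight of $F_i^+$ minus the weight of $F_i^-$. By (5),

$$p_0=(q^Tv-\delta)(1,-1),\qquad p_i=((M^Tv)_i,\,-v_i)\quad(i\in[n]).$$

If all these pairs lie in $\mathcal C$, then $q^Tv=\delta$, so $v\ne0$, and $v_i(M^Tv)_i\le0$ for all $i$. This is impossible for the P-matrix $M^T$ [2, Theorem 3.3.4].

Hence every solution of MULT($\mathcal R$) is a descent direction. It satisfies $0\le\tilde y\perp\tilde u\ge0$ and $\|M\tilde y+qx_0-\tilde u\|<\delta x_0$. Rescale it so that $x_0=1$, and fix its zero pattern. If $\delta$ was chosen sufficiently small, of polynomial encoding length, Lemma 2.1 gives an exact nonnegative solution of $M\tilde y+q=\tilde u$ with those entries equal to zero. This solves the P-LCP. □

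**Remark 3.2.** We have not determined the exact complexity of MULT($\mathcal M$) or MULT($\mathcal C$). Both lie between the P-LCP and CLS. Moreover, the reduction in Theorem 3.2 uses points that are not optimal. Whether an exact M-multiplier can be found in polynomial time at a point promised to be optimal is left open.

In [24], M-stationarity is derived from a condition stated with the limiting normal cone of the whole feasible set $\mathcal F$:

$$0\in\nabla F(\bar z)^T\lambda+N(\bar z;\mathcal F),\qquad\lambda\ge0,\quad\mathbf 1^T\lambda=1. \tag{9}$$

Here $N(\bar z;\mathcal F)$ consists of the limits of proximal normals at points of $\mathcal F$ tending to $\bar z$. This condition is not a sign rule, and even its weights are hard to find.

**Theorem 3.3.** *Finding a rational $\lambda$ satisfying (9) at a Pareto optimal point is NP-hard for bilevel programs with two linear objectives, linear upper-level constraints and the lower level of $(\mathrm P_{A,B})$.*

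*Proof.* Take a formula in conjunctive normal form with variables $1,\dots,n$. Use $x,y\in R^{n+1}$, indexed from $0$, the abbreviation $u=y-x$, and an upper-level variable $s$. Impose $y_i+u_i=s$ for $i=0,\dots,n$. For each clause, require that the sum of $y_i$ over its positive literals and of $u_i$ over its negative literals be at least $s$. Put

$$F_1=y_0-2u_0-\sum_{i=1}^n2^{-i}y_i,\qquad F_2=u_0-2y_0-\sum_{i=1}^n2^{-i}y_i .$$

The feasible set consists of the origin and two rays for each satisfying assignment $b\in\{0,1\}^n$. With $v_b=\sum_i2^{-i}b_i<1$, the objective vectors on these rays are

$$s(1-v_b,\ -2-v_b)\qquad\text{and}\qquad s(-2-v_b,\ 1-v_b).$$

Thus the origin is Pareto optimal. Its limiting normal cone is the union of the polar cone of $\mathcal F$ and the orthogonal complements of the rays. In particular, a rational solution of (9) exists.

Suppose that the formula is satisfiable. The two displayed vectors have a negative sum, so $\lambda^TF$ cannot be nonnegative on all rays. By (9), it must then vanish on one of them. Hence $\lambda_1-2\lambda_2$ or $\lambda_2-2\lambda_1$ equals $v_b$ for a satisfying assignment $b$. Testing the binary expansions of these two numbers decides satisfiability. □

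## 4. Combined MPEC and the value function approach

For a nonconvex lower level, the combined approach [24, 25] adds the constraint $f(x,y)\le V(x)$ to the KKT reformulation, where $V$ is the lower-level value function. This gives the multipliers more freedom. We show that the dichotomy persists.

Let $F,G$ be $C^1$ and let $f,g$ be $C^2$. Let $(\bar x,\bar y)$ be feasible for (BLPP), with lower-level KKT multiplier $\bar u$. Following [24], put

$$W(\bar x)=\{\nabla_xf(\bar x,y')+\nabla_xg(\bar x,y')^Tu':\ y'\in S(\bar x),\ u'\text{ a KKT multiplier at }y'\}.$$

Assume that $\operatorname{co}W(\bar x)$ is the convex hull of given rational points $\xi^1,\dots,\xi^m$. Assume also that the derivatives of the data at $(\bar x,\bar y)$, the multiplier $\bar u$ and a modulus $\kappa\ge0$ are rational and given.

**Definition 4.1 (Combined instance).** The *combined instance* has the constraints of the KKT reformulation at $(\bar x,\bar y,\bar u)$. It has $Nm$ objective gradients, whose $u$-components are zero and whose $(x,y)$-components are

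$$\nabla F_j(\bar x,\bar y)+\kappa\big(\nabla f(\bar x,\bar y)-(\xi^l,0)\big),\qquad j\in[N],\ l\in[m].$$

The convex combinations of these gradients are exactly the vectors $\nabla F^T\lambda+\kappa(\nabla f-(\xi,0))$, with $\lambda$ in the unit simplex and $\xi\in\operatorname{co}W(\bar x)$. Thus the multipliers of the combined instance give precisely the solutions of the system (24)–(27) in [24, Theorem 4.3].

The hypothesis of that theorem is *MPEC-weak calmness with modulus $\kappa$*. It says that no direction $d$ satisfying the linearized constraints of a branch makes the vector with components

$$(\nabla F_j+\kappa\nabla f)^T(d_x,d_y)-\kappa\min_{l\in[m]}(\xi^l)^Td_x,\qquad j\in[N], \tag{10}$$

nonpositive and nonzero.

**Theorem 4.1.** *Let $\mathcal R$ be a necessary sign rule of width $r$. Consider combined instances as above for which MPEC-weak calmness holds with modulus $\kappa$ and $r$ divides the number of biactive indices. Every such instance has an $\mathcal R$-multiplier.*

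(I) *If $\mathcal M^r\subseteq\mathcal R$, finding one reduces to a problem in PPAD ∩ PLS, and an $\varepsilon$-approximate one can be found in time polynomial in the input length and $1/\varepsilon$.*

(II) *Otherwise, finding an $\varepsilon_{\mathcal R}$-approximate one is PPAD-hard. This holds for every choice of $\kappa$, even when $m=1$ and $V$ is continuously differentiable.*

*Proof.* A descent direction of the combined instance would make every component of (10) negative, so none exists. Existence now follows from the necessity of $\mathcal R$, and (I) follows from Theorem 3.1(I).

For (II), take the programs constructed in Theorem 3.1(II). Their value function is $V(x)=\frac12\|x^-\|_2^2$, and they satisfy $W(0)=\{0\}$ and $\nabla f(0,0)=0$. The combined instance therefore coincides with the KKT instance for every $\kappa$. Its linearized feasible set is the feasible set itself, on which $F\le0$ holds only at the origin. Hence MPEC-weak calmness holds, and Theorem 3.1(II) applies. □
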